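\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\SRIC}{\mathrm{SRIC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jh}{{\hat\jmath}}

\title{Minimax Risk, Model Selection and the Limits of the\\
Sharpe Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sharpe Ratio Information Criterion (SRIC) of Paulsen and S\"ohl is an unbiased estimator of the out-of-sample Sharpe ratio of a portfolio with $k$ parameters fitted on $T$ years of data. We ask how much more accurate any estimator can be in their model (Gaussian noise, known covariance). We show (1) that as $k\to\infty$ the smallest worst-case mean squared error is $\{2-\alpha(16/k)^{1/3}+O(k^{-1/2})\}/T$, where $-\alpha=-2.338\ldots$ is the first zero of the Airy function. Among estimators that are nowhere worse than SRIC, $\alpha$ is replaced by $1.986\ldots$. Thus SRIC is minimax to first order but not to second. It is inadmissible for every $k\ge2$, and for $k=5$ its worst-case mean squared error can be halved. We then show (2) that after SRIC has selected among the $d$ nested models of dimensions $1,\dots,d$, the minimax error for the selected portfolio is of order $(\log\log d)/T$ as $d\to\infty$.
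\end{abstract}

\section{Introduction}

An investor who has optimized a strategy on past data needs to know what Sharpe ratio it will deliver on new data. The in-sample figure is too high, so she reports a corrected one. That number is itself an estimate, and its error decides how much weight it can bear.

\citet{PS} found the correction that removes the bias. If the in-sample Sharpe ratio $\hat\rho$ results from fitting $k$ parameters on $T$ years of data, with Gaussian noise and known covariance, then
\[
\SRIC=\hat\rho-\frac{k}{T\hat\rho}
\]
has the same expectation as the out-of-sample Sharpe ratio $\hat\tau$ of the fitted portfolio. By completeness of the normal family, no other function of the estimated mean returns has this property. As far as bias is concerned, nothing is left to improve.

Accuracy is a different matter. Take $k=5$ and $T=10$. The Sharpe ratio of a portfolio fixed in advance is measured with a standard error of $0.32$. For the fitted portfolio, the root mean squared error of SRIC can be as large as $0.47$. Is the difference an unavoidable cost of fitting, or a cost of insisting on unbiasedness? And what happens if the model was chosen on the same data?

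The answer to the first question depends on $k$. With few parameters, nearly all of the difference can be removed: in the example, a closed-form estimator guarantees $1/3$. With very many parameters, nearly none of it can. Our main result is a lower bound for all estimators and all $k\ge2$, with a construction that matches it up to $O(k^{-1/2})$. Together they give, as $k\to\infty$,
\begin{equation}\label{eq:intro}
\inf_{\delta}\sup_{\mu}\,T\,\E\big[(\delta-\hat\tau)^2\big]
=\underbrace{1}_{\text{noise}}+\underbrace{1}_{\text{cost of fitting}}
-\underbrace{\alpha\,(16/k)^{1/3}}_{\text{gain from allowing bias}}+\;O(k^{-1/2}).
\end{equation}
Here $\delta$ runs over all estimators, $\mu$ over all true mean returns, and $\alpha=2.338\ldots$ is an Airy constant. We also determine how much of this gain is available to an estimator that must not be worse than SRIC at any $\mu$. The fraction tends to about $85\%$.

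For the second question we consider an arbitrary list of nested models and let SRIC choose among them. The minimax error is then no longer bounded by a universal multiple of $1/T$. Its order is $\log(1+N)/T$, where $N$ counts the ranges $[1,2),[2,4),[4,8),\dots$ that contain the dimension of a candidate model.

Earlier work on $\hat\tau$ deals with its mean and its distribution. \citet{SW} correct the out-of-sample mean and variance of optimized portfolios. \citet{PS} show that in their setting this amounts to using $k-1$ in place of $k$, which leaves a bias. It turns out that for $k\ge2$ this biased version has smaller mean squared error than SRIC at every $\mu$. \citet{KWZ} derive exact distributions of in-sample and out-of-sample Sharpe ratios. \citet{Pav20} constructs approximate confidence bounds for $\hat\tau$, and \citet{Pav26} compares by simulation several estimators for the Sharpe ratio of the best of many assets. We are not aware of a minimax lower bound for estimating $\hat\tau$ beyond the value $1/T$, which follows from the usual flat-prior argument.

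Since $\hat\tau$ depends on both the parameter and the data, our problem belongs to loss estimation. \citet{Johnstone} showed that unbiased estimates of quadratic loss can be inadmissible; see \citet{FW} for a survey. The mean squared error of SRIC itself is a special case of the second order Stein formula of \citet{BZ}. These tools place the left side of \eqref{eq:intro} between $1$ and about $2$.

To close that gap we use the link between Bayes risk, Fisher information and eigenvalue problems due to \citet{Brown}, \citet{Levit} and \citet{Bickel}. Recently \citet{SDT} obtained an Airy constant by this route for randomized experiments. What is specific to our problem is that Gaussian scale mixtures reduce the random target $\hat\tau$ to a one-dimensional Hardy inequality, with no error term and for every $k\ge2$.

The result on model selection is related to estimating the mean of a selected population \citep{SSC}. Its proof uses sparse mixtures as in \citet{DJ}. The idea that logarithmically many scales produce an iterated logarithm is familiar from adaptive testing \citep{Spokoiny}.

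Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} treats a fixed model and Section~\ref{sec:selection} a selected one. Section~\ref{sec:appl} gives numbers and a closed-form estimator, Section~\ref{sec:ext} lists what remains open, and Section~\ref{sec:concl} concludes. The proofs of the theorems are in the appendix.

\section{Set-Up}\label{sec:setup}

We work in the model of \citet{PS}. There are $k+1$ return streams with unknown mean $\mu\in\R^{k+1}$ and known covariance matrix $\Sigma$ of full rank. The investor observes
\[
\hat\mu=\mu+\nu,\qquad \nu\sim\N(0,\Sigma/T).
\]
A parameter $\theta\ne0$ has in-sample and out-of-sample Sharpe ratios
\[
\rho(\theta)=\frac{\hat\mu^\top\theta}{\sqrt{\theta^\top\Sigma\theta}},
\qquad
\tau(\theta)=\frac{\mu^\top\theta}{\sqrt{\theta^\top\Sigma\theta}}.
\]
The investor holds $\hat\theta=\Sigma^{-1}\hat\mu$, which maximizes $\rho$. We write $\hat\rho=\rho(\hat\theta)$ and $\hat\tau=\tau(\hat\theta)$. Leverage does not affect these ratios, so there are $k$ effective parameters. For a fixed model we assume $k\ge2$.\footnote{For $k=1$ we have $\E[\hat\rho^{-2}]=\infty$, so the mean squared error of SRIC is infinite.}

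\begin{definition}[Risk]
An estimator is a measurable function $\delta$ of $\hat\mu$. It may depend on $\Sigma$ and $T$. Its risk is
\[
\Risk(\delta,\mu)=T\,\E_\mu\big[(\delta-\hat\tau)^2\big].
\]
The minimax risk is $M_k=\inf_\delta\sup_\mu\Risk(\delta,\mu)$. We write $M_k^+$ for the same quantity when the infimum is restricted to estimators with $\Risk(\delta,\mu)\le\Risk(\SRIC,\mu)$ for all $\mu$.
\end{definition}

Neither $M_k$ nor $M_k^+$ depends on $\Sigma$ or $T$. Indeed, write $\Sigma=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular and put $X=\sqrt T\,\Gamma^{-1}\hat\mu$. Then $X$ has identity covariance, and in the new coordinates all Sharpe ratios are multiplied by $\sqrt T$. Throughout we write
\[
R=\|X\|=\sqrt T\hat\rho .
\]

Our bounds are expressed by two constants. A \emph{test function} on an open interval is a Lipschitz function with compact support in that interval.

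\begin{definition}[Hardy constants]\label{def:hardy}
Let $\Lambda_k$ be the smallest $\lambda\in\R$ such that
\begin{equation}\label{eq:hardy}
\int\Big(\frac{k}{r^2}-\lambda\Big)\psi(r)^2\,dr\le4\int\psi'(r)^2\,dr
\end{equation}
for all test functions $\psi$ on $(1,\infty)$. Define $\Lambda_k^+$ in the same way with the positive part $(k/r^2-\lambda)_+$ on the left.
\end{definition}

Clearly $\Lambda_k\le\Lambda_k^+\le k$. The first constant can be read off from the modified Bessel function $K_{i\omega}$ of imaginary order, where $\omega=\frac12\sqrt{k-1}$. This function is real on $(0,\infty)$. Let $x_k$ be its largest zero and $x_k'$ the largest zero of its derivative.

\section{Main Theorem}\label{sec:main}

We begin with corrections of the same form as SRIC.

\begin{theorem}[One degree of freedom less]\label{thm:sw}
Let $k\ge2$, $b\in\R$ and $\delta_b=\hat\rho-b/(T\hat\rho)$. Then
\[
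\Risk(\delta_b,\mu)=1+\big\{k-1+(b-k+1)^2\big\}\,\E_\mu\big[R^{-2}\big].
\]
In particular, $b=k-1$ is strictly better than every other $b$ at every $\mu$. Its worst-case risk is $2$, and that of SRIC is $2+1/(k-1)$.
\end{theorem}

Hence SRIC is inadmissible, and the correction derived from \citet{SW} is the best one of its kind. The next theorem covers all estimators.

\begin{theorem}[Minimax risk]\label{thm:main}
For $k\ge2$ we have $\Lambda_k=4x_k^2>0$, and the following bounds hold.
\begin{enumerate}
\item For $k\ge2$,
\[
M_k\ge1+\frac{\Lambda_k}{k-1},\qquad M_k^+\ge1+\frac{\Lambda_k^+}{k-1}.
\]
\item For $k\ge26$,
\[
M_k\le1+\frac{\Lambda_k}{(\sqrt k-5)^2},\qquad
M_k^+\le1+\frac{\Lambda_k^+}{(\sqrt k-5)^2}.
\]
\item For $k\ge5$, \ $M_k\le1+4(x_k')^2/(k-1)$.
\end{enumerate}
\end{theorem}

By part 1, a portfolio with $k\ge2$ fitted parameters is strictly harder to evaluate than a portfolio fixed in advance, for which the minimax risk is $1$. Parts 1 and 2 differ by $O(k^{-1/2})$. Part 3 is meant for small and moderate $k$.

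The upper bounds come from estimators of the form
\begin{equation}\label{eq:estimator}
\delta=\Big(\SRIC+\frac{h(R)}{\sqrt T}\Big)\,\mathbf 1\{R\ge r_0\},
\end{equation}
where $r_0$ is close to $\sqrt k$ and $h=2\psi'/\psi$ for a solution $\psi$ of the differential equation associated with \eqref{eq:hardy}. They report zero if the in-sample Sharpe ratio is below roughly the level that pure noise produces.

We now evaluate the bounds for large $k$. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. Let $\beta=1.986\ldots$ be the first positive zero of the solution of
\begin{equation}\label{eq:w}
w''(t)=-t\,w(t),\qquad w(0)=1,\quad w'(0)=0 .
\end{equation}

\begin{theorem}[The best possible improvement]\label{thm:airy}
As $k\to\infty$,
\[
M_k=2-\alpha\Big(\frac{16}{k}\Big)^{1/3}+O(k^{-1/2}),\qquad
M_k^+=2-\beta\Big(\frac{16}{k}\Big)^{1/3}+O(k^{-1/2}).
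\]
\end{theorem}

The exponent can be understood as follows. If $R$ concentrates near $\sqrt k+\ell$, with $\ell$ small relative to $\sqrt k$, the risk of SRIC is about $2-2\ell/\sqrt k$. Shrinkage over a range of length $\ell$ saves a risk of order $\ell^{-2}$. The two effects balance at $\ell\asymp k^{1/6}$.

Since $\beta<\alpha$, for large $k$ every minimax estimator is worse than SRIC at some $\mu$. An investor who does not accept this still obtains, in the limit, the fraction $\beta/\alpha\approx0.85$ of the possible gain.

\section{Model Selection}\label{sec:selection}

For a fixed model the minimax risk never exceeds $2$, whatever the number $k\ge2$ of parameters. We now show that no such bound survives the use of SRIC as a selection criterion.

Let there be $d$ return streams as in Section~\ref{sec:setup}. Model $j$ uses the first $j$ of them. Its fitted portfolio has Sharpe ratios $\hat\rho_j$ in-sample and $\hat\tau_j$ out-of-sample, and
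\[
\SRIC_j=\hat\rho_j-\frac{j-1}{T\hat\rho_j}.
\]
Given a nonempty list $\J\subset\{1,\dots,d\}$, let $\jh$ be the smallest maximizer of $\SRIC_j$ over $\J$. Let $N$ be the number of ranges $[2^m,2^{m+1})$, $m=0,1,\dots$, that meet $\J$.

\begin{theorem}[Risk after selection]\label{thm:selection}
There are universal constants $0<c<C<\infty$ such that for all $d$, $\J$, $\Sigma$ and $T$,
\[
\inf_\delta\sup_{\mu\in\R^d}T\,\E_\mu\big[(\delta-\hat\tau_{\jh})^2\big]\ge c\log(1+N)
\]
and
\[
\sup_{\mu\in\R^d}T\,\E_\mu\Big[\big((\SRIC_{\jh})_+-\hat\tau_{\jh}\big)^2\Big]\le C\log(1+N).
\]
For $\J=\{1,\dots,d\}$ the minimax risk is therefore of order $\log\log d$ as $d\to\infty$.
\end{theorem}

What matters is thus how many different sizes of model are tried, measured on a logarithmic scale. Searching all nested models with dimensions between $D$ and $2D$ costs only a constant factor, however large $D$ is. The theorem also shows that the positive part of the winning SRIC value already has the optimal order. No further adjustment for the search improves its worst-case risk by more than a constant factor.

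\section{Applications}\label{sec:appl}

\subsection{Moderate Numbers of Parameters}

The convergence of $M_k$ to $2$ is slow, and Theorem~\ref{thm:airy} should not be used as a numerical approximation for small $k$. Table~1 evaluates parts 1 and 3 of Theorem~\ref{thm:main} from the power series of $K_{i\omega}$, with the bounds rounded outward. The table is not used in any proof.

\begin{center}
\begin{tabular}{l|cccc}
\hline
$k$ & 5 & 10 & 26 & 101\\ \hline\hline
Worst-case risk of SRIC & 2.25 & 2.11 & 2.04 & 2.01\\
Upper bound for $M_k$ & 1.11 & 1.21 & 1.36 & 1.54\\
Lower bound for $M_k$ & 1.004 & 1.02 & 1.08 & 1.23\\ \hline
\end{tabular}

\medskip
\textbf{Table 1:} Worst-case mean squared error in units of $1/T$.
\end{center}

\subsection{A Closed-Form Estimator}

Bessel functions are not needed to collect most of the gain.

\begin{example}[Five parameters]
Let $k=5$. In \eqref{eq:estimator} take
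\[
r_0=2,\qquad h(r)=-\frac13+\frac1{2r}+\frac7{3r^2}.
\]
This estimator has risk at most $10/9$ at every $\mu$. The worst-case risk of SRIC is $9/4$.
\end{example}

To verify this, note that $h(2)=1/2=k/r_0-r_0$ and
\[
\frac5{r^2}+h(r)^2+2h'(r)=\frac19-\frac{12(r-2)(r-3)^2+20-r^2}{36r^4}.
\]
The numerator is positive on $[2,4]$ because $r^2\le16$. It is positive for $r\ge4$ because $12(r-2)(r-3)^2\ge24(r/4)^2$. Now apply Lemma~\ref{lem:upper} below with $V=1/9$; its condition on $r_0$ is checked in \eqref{eq:series}. The price is paid at large true Sharpe ratios, where the risk tends to $10/9$ and that of SRIC tends to $1$.

\section{Extensions}\label{sec:ext}

Three questions remain open. First, for fixed $k$ we bracket $M_k$ but do not compute it, and we do not identify the term of order $k^{-1/2}$. Second, the constants in Theorem~\ref{thm:selection} are not matched, and its lower bound exceeds $1$ only for very large $N$. It rules out a bound that is uniform over lists, but it does not measure the cost of a short search. Third, everything here assumes Gaussian noise and a known covariance matrix. With an estimated covariance matrix the portfolio changes, and with it the quantity to be estimated.

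\section{Conclusion}\label{sec:concl}

In the Gaussian model with known covariance we determined, to second order in the number of parameters, how far the worst-case mean squared error of SRIC can be reduced. We did so both with and without the requirement of never doing worse than SRIC. The gain is large for the model sizes in Table~1 and vanishes at the rate $k^{-1/3}$. After selection by SRIC among nested models, the minimax error is logarithmic in the number of dyadic ranges searched, and the positive part of SRIC attains this order.

\section{Appendix}

By the change of coordinates in Section~\ref{sec:setup} we take $T=1$ and $\Sigma=I$. As $\Gamma$ is triangular, this preserves nested models. Thus $X=\mu+Z$ with $Z$ standard normal, and for a fixed model
\[
\hat\rho=R,\qquad \hat\tau=\mu^\top X/R,\qquad \SRIC=S(R),\quad\text{where } S(r)=r-k/r .
\]

\subsection{Proof of Theorem \ref{thm:sw}}

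\begin{lemma}\label{lem:risk}
Let $k\ge2$. Let $h$ be locally Lipschitz on $(0,\infty)$ with $|h(r)|\le C(1+r^{-1})$ and $|h'(r)|\le C(1+r^{-2})$ for some $C$. Then
\[
\Risk\big(S(R)+h(R),\mu\big)=1+\E_\mu\Big[\frac k{R^2}+h(R)^2+2h'(R)\Big].
\]
\end{lemma}

\begin{proof}
Condition on $u=X/R$. Then $\hat\tau=\mu^\top u$ is fixed, and in polar coordinates $R$ has a density $q(r)\propto r^ke^{-r^2/2+\hat\tau r}$. Hence $S-\hat\tau=-q'/q$. Integration by parts gives
\[
\E\big[(S(R)-\hat\tau)F(R)\mid u\big]=\E\big[F'(R)\mid u\big]
\]
for $F=S-\hat\tau$ and for $F=h$. The boundary terms vanish and the integrals converge, because $qF=O(r^{k-1})$ and $qF'=O(r^{k-2})$ at zero and $q$ has a Gaussian tail. Now expand $(S-\hat\tau+h)^2$ and use $S'=1+k/r^2$.
\end{proof}

The formula in Theorem~\ref{thm:sw} is the case $h(r)=(k-b)/r$. The noncentral $\chi^2$ variable $R^2$ is stochastically smallest at $\mu=0$, where $\E[R^{-2}]=1/(k-1)$. This gives the worst-case risks. \qed

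\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{The Hardy constants.}
We use three elementary facts.
\begin{itemize}
\item[(H1)] By rescaling $r$, inequality \eqref{eq:hardy} holds for all test functions on $(a,\infty)$, $a>0$, if and only if $\lambda a^2\ge\Lambda_k$. The same is true with the positive part and $\Lambda_k^+$.
\item[(H2)] If $y>0$ solves $y''=-Wy$ on an open interval, then every test function on that interval satisfies $\int(\psi'^2-W\psi^2)=\int y^2\{(\psi/y)'\}^2\ge0$.
\item[(H3)] By cutting off, the inequalities used below extend from test functions to Lipschitz functions that vanish at the left endpoint and decay exponentially together with their derivative.
\end{itemize}
For $\omega>0$ the function $K=K_{i\omega}$ solves $x^2K''+xK'=(x^2-\omega^2)K$. It has infinitely many zeros near $0$, and $K(x)\sim-K'(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ as $x\to\infty$ \citep[\S\S10.40, 10.45]{DLMF}. So $x_k$ exists, and $x_k'>x_k$ by Rolle's theorem. Since $4\omega^2+1=k$, for every $x>0$
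\begin{equation}\label{eq:bessel}
\psi_x(r)=\sqrt r\,K_{i\omega}(xr)\quad\text{solves}\quad4\psi_x''=\Big(4x^2-\frac k{r^2}\Big)\psi_x .
\end{equation}
The function $\psi_{x_k}$ is positive on $(1,\infty)$, so \eqref{eq:hardy} holds for $\lambda=4x_k^2$ by (H2). It vanishes at $1$ and gives equality, by integration by parts. By (H3) no smaller $\lambda$ is possible. Hence $\Lambda_k=4x_k^2$.

\paragraph{The lower bounds.}
For $v>\sqrt{k-1}$ let $\bar\Risk(\delta,v)$ be the average of $\Risk(\delta,\mu)$ over
\[
\mu\sim\N\Big(0,\Big(\frac{v^2}{k-1}-1\Big)I\Big).
\]
Under this prior $R=v\xi$, where $(k-1)\xi^2\sim\chi^2(k+1)$. Thus $\E[\xi^{-2}]=1$, and Lemma~\ref{lem:risk} gives $\bar\Risk(\SRIC,v)=1+k/v^2$. The next lemma says that the gain of any estimator over SRIC obeys a Hardy inequality.

\begin{lemma}\label{lem:lower}
For every estimator $\delta$ with bounded risk and every test function $\psi$ on $(\sqrt{k-1},\infty)$,
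\[
\int\Big(1+\frac k{v^2}-\bar\Risk(\delta,v)\Big)\psi(v)^2\,dv\le4\int\psi'(v)^2\,dv .
\]
\end{lemma}

\begin{proof}
Normalize $\int\psi^2=1$. Draw $v$ with density $\psi^2$ and then $\mu$ as above. Then $R=v\xi$ with $\xi$ independent of $v$, so $R$ has the density
\[
p(r)=\E\big[\xi^{-1}\psi(r/\xi)^2\big].
\]
The marginal density $f$ of $X$ is proportional to $p(\|x\|)/\|x\|^k$. Differentiating the Gaussian kernel gives $\E[\mu\mid X]=X+\nabla\log f(X)$, and therefore
\[
\E[\hat\tau\mid X]=S(R)+\frac{p'(R)}{p(R)}.
\]
The conditional mean is an orthogonal projection, so
\[
\E\big[(S(R)-\hat\tau)^2\big]-\E\big[(\delta-\hat\tau)^2\big]
\le\E\Big[\big(S(R)-\E[\hat\tau\mid X]\big)^2\Big]=\int\frac{p'^2}{p}.
\]
The left side is the left side of the lemma. Finally, $p'(r)=2\E[\xi^{-2}\psi(r/\xi)\psi'(r/\xi)]$, and the Cauchy--Schwarz inequality gives
\[
\int\frac{p'^2}{p}\le4\int\E\big[\xi^{-3}\psi'(r/\xi)^2\big]\,dr
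=4\,\E[\xi^{-2}]\int\psi'^2=4\int\psi'^2 .\qedhere
\]
\end{proof}

Suppose $\sup_\mu\Risk(\delta,\mu)=1+c<\infty$. Then the bracket in Lemma~\ref{lem:lower} is at least $k/v^2-c$, and (H1) yields $c(k-1)\ge\Lambda_k$. If $\delta$ is nowhere worse than SRIC, the bracket is also nonnegative. It is then at least $(k/v^2-c)_+$, so $c(k-1)\ge\Lambda_k^+$. This proves part 1.

\paragraph{The upper bounds.}
Put $p_0(r)=r^ke^{-r^2/2}$.

\begin{lemma}\label{lem:upper}
Let $k\ge2$, $0<r_0\le\sqrt k$ and $h_0=k/r_0-r_0$. Assume
\begin{equation}\label{eq:origin}
h_0\,p_0(r_0)\le\int_0^{r_0}p_0(r)\,dr .
\end{equation}
Let $V\ge0$ be bounded and continuous on $(0,\infty)$. Let $h$ be bounded and Lipschitz on $[r_0,\infty)$ with
\[
h(r_0)=h_0,\qquad \frac k{r^2}+h^2+2h'\le V\quad\text{on }(r_0,\infty).
\]
Then the estimator \eqref{eq:estimator} has $\Risk(\delta,\mu)\le1+\E_\mu[V(R)]$ for all $\mu$.

The conditions on $h$ hold for $h=2\psi'/\psi$ if $\psi$ is a positive solution of $4\psi''=(V-k/r^2)\psi$ on $[r_0,\infty)$ with $2\psi'(r_0)=h_0\psi(r_0)$.
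\end{lemma}

\begin{proof}
Extend $h$ continuously by $h=-S$ on $(0,r_0)$. Then $\delta=S(R)+h(R)$ and Lemma~\ref{lem:risk} applies. On $(0,r_0)$ the expression $k/r^2+h^2+2h'$ equals
\[
G(r)=r^2+\frac{k(k-1)}{r^2}-2k-2=\frac{p_0''(r)}{p_0(r)}-1 .
\]
As $V\ge0$, it suffices to show $\E_\mu[G(R);R<r_0]\le0$.

The function $G$ is convex in $r^2$, with $G(0+)=\infty$ and $G(\sqrt k)=-3$. So on $(0,\sqrt k]$ it changes sign once, from positive to negative, at some point $r_*$. The density of $R$ is $p_0\ell$, where $\ell(r)$ is a positive multiple of the average of $\cosh(r\mu^\top u)$ over unit vectors $u$. Since $\ell$ is nondecreasing, \eqref{eq:origin} gives
\[
\int_0^{r_0}Gp_0\ell\le\ell(r_*)\int_0^{r_0}Gp_0
=\ell(r_*)\Big(h_0p_0(r_0)-\int_0^{r_0}p_0\Big)\le0 .
\]

For the last claim, $h=2\psi'/\psi$ solves $2h'=V-k/r^2-h^2$ on all of $[r_0,\infty)$. There is $B>0$ such that $h'\le-h^2/4$ whenever $|h|\ge B$. Hence $h\le\max(h_0,B)$. Also $h>-B$, since otherwise $h$ would reach $-\infty$ at a finite $r$. So $h$ and $h'$ are bounded.
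\end{proof}

\emph{Part 3.} Let $k\ge5$ and $r_0=\sqrt{k-1}$, so that $h_0=1/r_0$. Two integrations by parts give
\begin{equation}\label{eq:series}
\int_0^{r_0}p_0\ge p_0(r_0)\Big(\frac{r_0}{k+1}+\frac{r_0^3}{(k+1)(k+3)}\Big)
=\frac{2(k-1)}{k+3}\,h_0p_0(r_0)\ge h_0p_0(r_0).
\end{equation}
Take $\psi=\psi_x$ from \eqref{eq:bessel} with $x=x_k'/r_0$. It is positive on $[r_0,\infty)$ because $x_k'>x_k$, and $2\psi'(r_0)/\psi(r_0)=1/r_0$. Lemma~\ref{lem:upper} applies with the constant $V=4(x_k')^2/(k-1)$.

\medskip
\emph{Part 2.} Let $k\ge26$ and $a=\sqrt k-5$. We treat the two bounds together by setting
\[
\begin{array}{lll}
c=\min(1,\Lambda_k/a^2), & V(r)=c & \text{for } M_k,\\[2pt]
c=\min(1,\Lambda_k^+/a^2), & V(r)=\min(c,k/r^2) & \text{for } M_k^+.
\end{array}
\]
It suffices to find an estimator with risk at most $1+\E_\mu[V(R)]$. This is at most $1+c$, and in the second case it is also at most the risk of SRIC. If $c=1$, take $r_0=\sqrt k$ and $h=0$ in Lemma~\ref{lem:upper}.

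Now let $c<1$ and $W=k/r^2-V$. Then $W>0$ on $(0,\sqrt k]$, and by (H1)
\begin{equation}\label{eq:hardya}
\int W\psi^2\le4\int\psi'^2\quad\text{for all test functions on }(a,\infty).
\end{equation}
Choose $r_0$ with $h_0=4/9$. Then $\sqrt k-2/9<r_0<\sqrt k$. On $[r_0-1,r_0]$ we have $r\ge\frac34\sqrt k$, so $-(\log p_0)''=1+k/r^2\le3$. By Taylor's theorem and Jensen's inequality,
\[
\frac1{p_0(r_0)}\int_0^{r_0}p_0\ge\int_0^1e^{-4t/9-3t^2/2}\,dt\ge e^{-13/18}>\frac49 .
\]
So \eqref{eq:origin} holds. Let $\psi$ solve $4\psi''=-W\psi$ on $[r_0,\infty)$ with $\psi(r_0)=1$ and $\psi'(r_0)=2/9$. It remains to show that $\psi$ stays positive.

Suppose it has a first zero $r_1>r_0$. Continue $\psi$ to the left of $r_0$ along its tangent, which reaches zero at $r_0-9/2>a$. Set it to zero outside $[r_0-9/2,r_1]$. This is a test function on $(a,\infty)$, and integration by parts gives
\[
4\int\psi'^2=\int_{r_0}^{r_1}W\psi^2<\int_{r_0-9/2}^{r_1}W\psi^2 .
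\]
This contradicts \eqref{eq:hardya}. \qed

\subsection{Proof of Theorem \ref{thm:airy}}

Since $0<\Lambda_k\le\Lambda_k^+\le k$, Theorem~\ref{thm:main} gives $M_k=1+\Lambda_k/k+O(k^{-1/2})$, and likewise for $M_k^+$. Put $\eps=(16/k)^{1/3}$ and write
\[
\Lambda_k=k(1-\eps\gamma_k),\qquad\Lambda_k^+=k(1-\eps\gamma_k^+).
\]
As $\eps^2=O(k^{-2/3})$, it suffices to show $\gamma_k=\alpha+O(\eps)$ and $\gamma_k^+=\beta+O(\eps)$.

The substitution $r=1+\eps t/2$, $\lambda=k(1-\eps\gamma)$, $f(t)=\psi(r)$ turns \eqref{eq:hardy} into
\begin{equation}\label{eq:scaled}
\int_0^\infty(\gamma-q)f^2\le\int_0^\infty f'^2,\qquad
q(t)=\frac{1-(1+\eps t/2)^{-2}}{\eps}.
\end{equation}
So $\gamma_k$ is the largest $\gamma$ for which \eqref{eq:scaled} holds for all test functions on $(0,\infty)$, and $\gamma_k^+$ is the largest for which it holds with $(\gamma-q)_+$. The function $q$ is nonnegative and increasing, and
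\[
t-\tfrac34\eps t^2\le q(t)\le t .
\]

First replace $q(t)$ by $t$. Then the largest $\gamma$ is $\alpha$. This follows from (H2) and (H3), applied to $\operatorname{Ai}(t-\alpha)$ as they were to $\psi_{x_k}$. With the positive part the largest $\gamma$ is $\beta$. To see this, take $w$ from \eqref{eq:w} and put $f_0(t)=w((\beta-t)_+)$. This is a positive solution of $f_0''=-(\beta-t)_+f_0$ on $(0,\infty)$, so $\gamma=\beta$ is allowed by (H2). Moreover $f_0(0)=0$ and $\int f_0'^2=\int(\beta-t)_+f_0^2$. Bringing $f_0$ linearly down to zero on $[n,2n]$ adds only $1/n$ to $\int f_0'^2$, so no $\gamma>\beta$ is allowed.

Since $q(t)\le t$, we conclude that $\gamma_k\le\alpha$ and $\gamma_k^+\le\beta$.

For the converse let $k$ be so large that $q(4)\ge\alpha+1$. Considering $t\le4$ and $t>4$ separately gives $(\beta-12\eps-q(t))_+\le(\beta-t)_+$. Hence $\gamma_k^+\ge\beta-12\eps$.

Finally let $f$ correspond to $\psi_{x_k}$, normalized by $\int f^2=1$. It solves $-f''+qf=\gamma_kf$ with $f(0)=0$. Multiplying by $t^2f$ and integrating gives
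\[
\int\{(tf)'\}^2+\int(q-\gamma_k)t^2f^2=1 .
\]
We have $q-\gamma_k\ge1$ on $[4,\infty)$ and $q-\gamma_k\ge-\alpha$ on $[0,4]$. Hence $\int t^2f^2\le17+16\alpha$, and
\[
\alpha\le\int(f'^2+tf^2)\le\gamma_k+\tfrac34\eps\int t^2f^2=\gamma_k+O(\eps).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:selection}: Upper Bound}

Write $S_j=\SRIC_j$ and
\[
R_j^2=\sum_{i\le j}X_i^2,\quad \zeta_j=\sum_{i\le j}\mu_i^2,\quad
W_j=\sum_{i\le j}\mu_iZ_i,\quad Q_j=\sum_{i\le j}(Z_i^2-1).
\]
Then $\hat\tau_j=(\zeta_j+W_j)/R_j$ and $S_j-\hat\tau_j=(W_j+Q_j+1)/R_j$. The error $e_j=|(S_j)_+-\hat\tau_j|$ satisfies
\begin{equation}\label{eq:errors}
e_j\le\frac{|W_j|+|Q_j|+1}{R_j},\qquad e_j\le\sqrt{Q_j+j}+\sqrt j .
\end{equation}
The first bound is clear if $S_j\ge0$. If $S_j<0$, it follows from $-|W_j|/R_j\le\hat\tau_j\le\hat\tau_j-S_j$. The second follows from $|R_j-\hat\tau_j|\le\sqrt{Q_j+j}$, which is the Cauchy--Schwarz inequality, and from $0\le R_j-(S_j)_+=\min\{R_j,(j-1)/R_j\}\le\sqrt j$.

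Fix a dyadic range $[D,2D)$ that meets $\J$. Let $J$ be the largest element of $\J$ in this range, and let $j$ be the model that SRIC selects within the range. Consider the event
\[
\Omega_D=\Big\{R_D^2\ge\frac D4,\quad R_J^2\ge\frac{\zeta_J+J}4,\quad\max_{i\le J}|Q_i|\le D\Big\}.
\]
On $\Omega_D$ we have $R_J\ge R_j\ge\sqrt D/2$, and so
\[
R_j\ge S_j\ge S_J\ge R_J-2D/R_j\ge R_J-8R_j .
\]
Hence $R_j\ge\sqrt{\zeta_J+J}/18$. By \eqref{eq:errors}, on $\Omega_D$,
\[
e_j\le18\,\frac{\max_{i\le J}|W_i|}{\sqrt{\zeta_J+J}}+2\,\frac{\max_{i\le J}|Q_i|}{\sqrt D}+2 .
\]
We have $\E[e^{tW_J}]=e^{t^2\zeta_J/2}$, and $\E[e^{tQ_J}]\le e^{4Dt^2}$ for $|t|\le1/4$. By Doob's inequality the first fraction exceeds $x$ with probability at most $2e^{-x^2/2}$. For $x\le\sqrt D$, the second exceeds $x$ with probability at most $2e^{-x^2/16}$, and on $\Omega_D$ it never exceeds $\sqrt D$. Thus $e_j\mathbf 1_{\Omega_D}$ has a sub-Gaussian tail with universal constants. By a union bound, the maximum of these $N$ variables has second moment at most $C\log(1+N)$.

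Next, $\E[e^{-R_i^2/2}]=2^{-i/2}e^{-\zeta_i/4}$ implies $\P[R_i^2<(\zeta_i+i)/4]\le e^{-i/8}$. So $\P[\Omega_D^c]\le4e^{-D/16}$. The second bound in \eqref{eq:errors} increases with $j$, so it and the Cauchy--Schwarz inequality give $\E[e_j^2;\Omega_D^c]\le CDe^{-D/32}$. This is summable over dyadic $D$. Since $\jh$ is the selected model of its own range, the upper bound follows. \qed

\subsection{Proof of Theorem \ref{thm:selection}: Lower Bound}

The target is $\mu^\top u$ for a unit vector $u$ determined by $X$. Under the prior $\N(0,vI)$ its posterior variance is $v/(1+v)$. So the minimax risk is at least $1$, and we may assume that $N$ is large.

Put $L=\lfloor\sqrt N\rfloor-1$. Taking one model from every $(L+1)$-th range that meets $\J$, we find $n_1,\dots,n_L\in\J$ with
\[
n_1\ge2^L,\qquad n_{b+1}\ge2^Ln_b .
\]
Set $n_0=0$, $n_{L+1}=\infty$, $A=L^7$, and $B_b=\{i:n_{b-1}<i<n_b\}$ for $1\le b\le L$. Given $s\in[0,L]^L$, let the coordinates of $\mu$ be independent with
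\[
\mu_i\sim\N\big(0,s_b\sqrt{2/n_b}\big)\ \text{ for }i\in B_b,\qquad
\mu_{n_b}=(A\sqrt{n_b})^{1/2},\qquad\mu_i=0\ \text{ for }i>n_L .
\]
The large coordinates $\mu_{n_b}$ will force SRIC to choose a dimension close to one of the $n_b$. Which one it chooses is decided by
\[
Y_b=\frac1{\sqrt{2n_b}}\sum_{i\in B_b}(X_i^2-1).
\]
Below, $O$ and $o$ refer to $L\to\infty$ and are uniform in $s$, $d$ and $\J$.

\paragraph{Step 1: the selected model.}
We claim that with probability $1-o(1)$ there is an index $b$ with
\begin{equation}\label{eq:claim}
Y_b\ge\max_{b'}Y_{b'}-O(1/L)\qquad\text{and}\qquad\hat\tau_{\jh}=A+\sqrt2\,s_b+O(1).
\end{equation}
Let $m_j=\sum_{i\le j}\E[\mu_i^2]$ and $I_b=\{j\le d:n_b\le j\le(1+L^{-4})n_b\}$. Outside the indices $n_b$ we have $\E[\mu_i^2]\le L\sqrt{2/i}$. Together with the growth of the $n_b$, this gives
\begin{align}
m_j&=A\sqrt{n_b}+O(L\sqrt j)&&\text{for }n_b\le j<n_{b+1},\ b\ge0,\label{eq:m1}\\
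m_j&=\big(A+\sqrt2\,s_b+O(1/L)\big)\sqrt{n_b}&&\text{for }j\in I_b,\ b\ge1.\label{eq:m2}
\end{align}
Define $U_j$ and $U_j'$ by
\[
R_j^2=j+m_j+U_j,\qquad\sum_{i\le j}\mu_iX_i=m_j+U_j'.
\]
Both are sums of independent centered variables. For large $L$ the increments of $U$ have variance at most $3$, except at $n_b$, where the variance is $2+4A\sqrt{n_b}$. Hence $\operatorname{Var}U_j\le4j$. Also $\operatorname{Var}U_j'\le3m_j$. With probability $1-o(1)$ the following hold:
\begin{itemize}
\item[(i)] $|U_j|\le L^2\sqrt j$ for all $j\in\J$;
\item[(ii)] $|U_j-U_{n_b}|\le\sqrt{n_b}/L$ and $|U_j'|\le\sqrt{n_b}$ for all $b$ and $j\in I_b$;
\item[(iii)] $|U_{n_b}/\sqrt{n_b}-\sqrt2(Y_b-s_b)|\le1/L$ for all $b$.
\end{itemize}
Indeed, Kolmogorov's inequality on each of the $N\le(L+2)^2$ ranges shows that (i) fails with probability at most $8N/L^4$. The same inequality shows that (ii) fails with probability at most $3/L+O(LA2^{-L/2})$. The difference in (iii) is the sum of $U_{n_{b-1}}/\sqrt{n_b}$, the increment of $U$ at $n_b$ divided by $\sqrt{n_b}$, and the constant $\sqrt2s_b(1-|B_b|/n_b)$. Its second moment is $O(A2^{-L/2})$, so Chebyshev's inequality and a union bound apply.

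Assume (i)--(iii), and let $j\in\J$. We have $S_j=(1+m_j+U_j)/R_j$, and $S_j\le1$ whenever $R_j^2\le j$. So for $j<n_1$, (i) and \eqref{eq:m1} give $S_j\le O(L^2)$. For $n_b\le j<n_{b+1}$ with $b\ge1$, they give $R_j=\sqrt j\,(1+O(A2^{-L/2}))$ and
\begin{equation}\label{eq:Sj}
S_j=\frac{m_j+U_j}{\sqrt j}+O(1/L)=A\sqrt{n_b/j}+O(L^2).
\end{equation}
Comparison with $S_{n_1}=A+O(L^2)$ shows that $n_b\le\jh\le(1+O(L^{-5}))n_b$ for some $b\ge1$. In particular $\jh\in I_b$.

By \eqref{eq:m2}, \eqref{eq:Sj} and (iii),
\[
S_{n_{b'}}=A+\sqrt2\,Y_{b'}+O(1/L)\quad\text{for every }b'.
\]
Using also (ii), $\jh\ge n_b$ and $m_{\jh}+U_{\jh}>0$, we get $S_{\jh}\le A+\sqrt2\,Y_b+O(1/L)$. Since $S_{\jh}$ is the maximum, the first half of \eqref{eq:claim} follows, and $S_{\jh}=A+\sqrt2\,Y_b+O(1/L)$. Finally $R_{\jh}=\sqrt{n_b}\,(1+O(L^{-4}))$, so (i)--(iii) give
\[
S_{\jh}-\hat\tau_{\jh}=\frac{1+U_{\jh}-U_{\jh}'}{R_{\jh}}=\sqrt2\,(Y_b-s_b)+O(1).
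\]
This is the second half of \eqref{eq:claim}.

\paragraph{Step 2: two priors.}
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $z$, $\sigma$ and $\eta$ by
\[
\bar\Phi(z)=1/L,\qquad\sigma=3z/4,\qquad\eta=\bar\Phi(z)/\bar\Phi(z/4).
\]
Under $\P_0$ let $s=0$. Under $\P_1$ let the $s_b$ be independent, equal to $\sigma$ with probability $\eta$ and to $0$ otherwise. Consider the disjoint events
\[
G_b=\{Y_b>z+1/z,\ \ Y_{b'}\le z\text{ for all }b'\ne b\},
\]
and put $G^*=\bigcup_b(G_b\cap\{s_b=\sigma\})$. We claim that there is a universal $\kappa>0$ such that, for large $L$ and every measurable $g:\R^L\to[0,1]$,
\begin{equation}\label{eq:test}
\E_0[g(Y)]+\E_1[1-g(Y);G^*]\ge\kappa .
\end{equation}

Given $s$, the $Y_b$ are independent affine functions of $\chi^2(|B_b|)$ variables. Their means are $s_b+O(L2^{-L})$ and their variances are $1+O(L2^{-L/2})$. A standardized sum of $n$ i.i.d.\ variables with a density and a finite third moment is within $O(n^{-1/2})$ of $\N(0,1)$ in total variation \citep{SM}. So, at a cost of $O(L^22^{-L/2})$ in \eqref{eq:test}, we may assume that $Y_b\sim\N(s_b,1)$ given $s$.

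Put $\ell(y)=\eta e^{\sigma y-\sigma^2/2}$ and $\Pi_b=\prod_{b'\ne b}(1-\eta+\ell(Y_{b'}))$. By a change of measure, the left side of \eqref{eq:test} is at least
\[
\sum_b\E_0\big[\min\{1,\ell(Y_b)\Pi_b\};G_b\big].
\]
From $\bar\Phi(x)\sim\varphi(x)/x$ we obtain $\eta\to0$ and
\[
\sum_b\P_0[G_b]=L\,\bar\Phi(z+1/z)(1-1/L)^{L-1}\to e^{-2},\qquad
\ell(z)=\eta\,\frac{\varphi(z/4)}{\varphi(z)}\to\frac14 .
\]
On $G_b$ we have $\ell(Y_b)\ge\ell(z)$. Under $\P_0[\,\cdot\mid G_b]$ the factors of $\Pi_b$ are independent, with mean $1-(1-\eta)/(L-1)$ and variance at most
\[
\frac{\eta^2e^{\sigma^2}\bar\Phi(z/2)}{1-1/L}\sim\frac1{8L}.
\]
So the conditional mean of $\Pi_b$ tends to $e^{-1}$ and its second moment stays bounded. By the Paley--Zygmund inequality, $\P_0[\Pi_b\ge1/6\mid G_b]$ is bounded away from zero. This proves \eqref{eq:test}.

\paragraph{Step 3: conclusion.}
Given $Y$ and $s$, each block $(X_i)_{i\in B_b}$ is uniform on a sphere whose radius is determined by $Y_b$. The remaining coordinates do not involve $s$. So the conditional law of $X$ does not depend on $s$, and for any estimator $\delta$ we may apply \eqref{eq:test} to
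\[
g(Y)=\P\big[\delta>A+\sigma/\sqrt2\mid Y\big].
\]
Discard the event of probability $o(1)$ on which \eqref{eq:claim} fails. Under $\P_0$ we then have $\hat\tau_{\jh}=A+O(1)$. On $G_b$, the index in \eqref{eq:claim} must be $b$, because $L/z\to\infty$. So under $\P_1$ we have $\hat\tau_{\jh}=A+\sqrt2\,\sigma+O(1)$ on $G^*$. Therefore
\[
\P_0\big[|\delta-\hat\tau_{\jh}|\ge\sigma/2\big]+\P_1\big[|\delta-\hat\tau_{\jh}|\ge\sigma/2\big]\ge\kappa-o(1).
\]
Under one of the two priors the average risk of $\delta$ is thus at least $(\kappa-o(1))\sigma^2/8$. Since $\sigma^2\sim\frac98\log L\sim\frac9{16}\log N$, the lower bound follows. \qed

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49. arXiv:1811.04121.

\bibitem[Bickel(1981)]{Bickel}
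Bickel, P.~J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Annals of Statistics} 9, 1301--1309.

\bibitem[Brown(1971)]{Brown}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42, 855--903.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

\bibitem[Fourdrinier and Wells(2012)]{FW}
Fourdrinier, D. and Wells, M.~T. (2012). On improved loss estimation for shrinkage estimators. \emph{Statistical Science} 27, 61--81.

\bibitem[Johnstone(1988)]{Johnstone}
Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}, 361--379. Springer.

\bibitem[Kan et~al.(2024)]{KWZ}
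Kan, R., Wang, X. and Zheng, X. (2024). In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. \emph{Journal of Financial Economics} 155.

\bibitem[Levit(1981)]{Levit}
Levit, B.~Ya. (1981). On asymptotic minimax estimates of the second order. \emph{Theory of Probability and Its Applications} 25, 552--568.

\bibitem[Olver et~al.(2010)]{DLMF}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Paulsen and S\"ohl(2020)]{PS}
Paulsen, D. and S\"ohl, J. (2020). Noise fit, estimation error and a Sharpe information criterion. \emph{Quantitative Finance} 20. arXiv:1602.06186.

\bibitem[Pav(2020)]{Pav20}
Pav, S.~E. (2020). Inference on achieved signal noise ratio. arXiv:2005.06171.

\bibitem[Pav(2026)]{Pav26}
Pav, S.~E. (2026). Post-selection estimation of Sharpe ratios. arXiv:2606.01650.

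\bibitem[Sackrowitz and Samuel-Cahn(1986)]{SSC}
Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. In \emph{Adaptive Statistical Procedures and Related Topics}, IMS Lecture Notes--Monograph Series 8.

\bibitem[Siegel and Woodgate(2007)]{SW}
Siegel, A.~F. and Woodgate, A. (2007). Performance of portfolios optimized with estimation error. \emph{Management Science} 53, 1005--1015.

\bibitem[Sirazhdinov and Mamatov(1962)]{SM}
Sirazhdinov, S.~Kh. and Mamatov, M. (1962). On convergence in the mean for densities. \emph{Theory of Probability and Its Applications} 7, 424--428.

\bibitem[Spokoiny(1996)]{Spokoiny}
Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24, 2477--2498.

\bibitem[Sudijono et~al.(2026)]{SDT}
Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

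\end{thebibliography}

\end{document}
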